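# The Cost of Atoms in the Location-Parameter Classification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-randomized classification of one observation among $n\ge2$ equally spaced translates of a distribution is studied. If the distribution is continuous with Lévy concentration $\lambda\in(0,1)$, the minimax risk is known to be at most $1-c_n$, where $c_n=\lambda/(1-(1-\lambda)^n)$. For atoms of mass at most $\alpha$, Allaart (1998) added the penalty $(n-1)\alpha/n$ and left open whether it is sharp. It is shown here that this penalty is never sharp. Moreover, no penalty is needed when $\alpha$ is at most a small absolute constant times $n\lambda(c_n-\lambda)$. Examples show that this threshold is best possible up to an absolute constant, for all $n$ and $\lambda$.

## 1 Introduction

Let $\mu$ be a known probability measure on the real line, let $d>0$, and let $\mu_i$ be the translate of $\mu$ by $(i-1)d$, for $i=1,\dots,n$. A statistician sees one observation from one of these measures and has to name the measure. A non-randomized decision rule is a Borel partition $(A_i)_{i=1}^n$ of $\mathbb R$, and the minimax risk is $1-C_n^*(\vec\mu)$, where

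$$C_n^*(\vec\mu)=\sup_{(A_i)}\ \min_{1\le i\le n}\mu_i(A_i).$$

Let $\lambda=\sup_x\mu((x,x+d))$ be the Lévy concentration of $\mu$. For atomless $\mu$, Allaart [1] proved the inequality

$$C_n^*(\vec\mu)\ge c_n(\lambda):=\frac{\lambda}{1-(1-\lambda)^n},\tag{1}$$

which Hill and Tong [9] had conjectured and proved for $n=2$. Exponential distributions give equality. The proof rests on the convexity theorem of Dvoretzky, Wald and Wolfowitz [4], and (1) can fail when there are atoms.

The usual remedy is to bound the failure of convexity in terms of the largest atom, as in Elton and Hill [5], Hill and Tong [9] and Allaart [2]. (See also Hill [8] for measures that need not be translates.) The non-convexity bound in [2] is sharp. For atoms of mass at most $\alpha$ it gives

$$C_n^*(\vec\mu)\ge c_n(\lambda)-\frac{n-1}{n}\,\alpha\tag{2}$$

([1], Theorem 4.5). Remark 4.6 of [1] leaves open whether (2) is sharp, and no later improvement is known to the author. The penalty can be dropped under Gouweleeuw's conditions [6] for convexity, but convexity fails for every finitely supported measure.

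The main result of this paper is that small atoms cost nothing, however they are arranged. For $n\ge2$ and $0<\lambda<1$, put

$$\tau_n(\lambda)=n\lambda\,(c_n(\lambda)-\lambda)=\frac{n\lambda^2(1-\lambda)^n}{1-(1-\lambda)^n}.$$

There are absolute constants $\kappa,K>0$ such that (1) holds whenever the atoms have mass at most $\kappa\tau_n(\lambda)$, and fails for some measure whose atoms have mass at most $K\tau_n(\lambda)$. For $1/n\le\lambda\le1/2$, the worst-case value of $C_n^*$ falls between these two atom sizes from exactly $c_n(\lambda)$ to exactly the trivial bound $\lambda$. No attempt is made to optimize the constants.

Section 2 reduces the problem to the division of indivisible items. Section 3 shows that atoms of mass at most $\alpha$ multiply the risk bound $1-c_n(\lambda)$ by at most $1+\alpha$, so that (2) is never sharp. Section 4 removes the penalty for small atoms, and Section 5 gives the matching examples. Section 6 carries the two inequalities over to multiple observations, in terms of the tail concentration.

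## 2 Notation and basic tools

Throughout, $n\ge2$, $0<\lambda<1$, $q=1-\lambda$, and $\alpha>0$ satisfies $\mu(\{x\})\le\alpha$ for all $x$. Write

$$c_n=c_n(\lambda),\qquad \varepsilon_n=c_n-\lambda=c_nq^n,\qquad \tau_n=n\lambda\varepsilon_n.$$

Some half-open interval $I$ of length $d$ has $\mu(I)=\lambda$ ([7]; see [1], Lemma 2.4). The disjoint sets $I+(i-1)d$ show that $C_n^*(\vec\mu)\ge\lambda$.

**Definition 2.1** An *array* is a summable family of numbers $p(o,t)\in[0,\alpha]$, where $o$ runs through a finite set of *classes* and $t=0,1,2,\dots$. Its *head* is $\sum_op(o,0)$ and its *tail* is $\sum_o\sum_{t\ge1}p(o,t)$.

An *item* is a pair $z=(o,x)$, where the integer $x\ge0$ is its *position*. *Person* $i\ge0$ values it at $f_i(z)=p(o,x-i)$, or at $0$ if $x<i$. Values of sets are obtained by summing. A vector $(v_0,\dots,v_m)$ is *attainable* if there are disjoint sets of items $B_0,\dots,B_m$ with $f_i(B_i)\ge v_i$ for all $i$.

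Person 0 will always receive all items at position 0, which are worthless to the others.

Split $I$ into finitely many Borel sets $I_o$ with $\mu(I_o+td)\le\alpha$ for all $t\in\mathbb Z$. To do so, consider the measure $E\mapsto\sum_t\mu(E+td)$ on $I$. Take its points of mass greater than $\alpha$ as singletons, and divide the rest into sets of mass at most $\alpha$.

The *right array* $\mu(I_o+td)$ and the *left array* $\mu(I_o-td)$ both have head $\lambda$. Denote their tails by $s$ and $r$, so that $r+s=q$, and put

$$a=\frac r{r+\lambda},\qquad b=\frac s{s+\lambda}.$$

**Lemma 2.2** *Let $(v'_0,\dots,v'_l)$ be attainable for the left array and $(v_0,\dots,v_m)$ for the right array. Then there is a partition for which $(\mu_i(A_i))_{i=1}^n$ dominates*

*(i) $(v'_l,\dots,v'_1,\ v'_0+v_0-\lambda,\ v_1,\dots,v_m)$, if $n=l+m+1$;*

*(ii) $(v'_l,\dots,v'_0,v_0,\dots,v_m)$, if $n=l+m+2$.*

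**Proof:** For (i), identify the left item $(o,x)$ with $I_o+(l-x)d$ and the right item $(o,x)$ with $I_o+(l+x)d$. The two families overlap only in $I+ld$, which goes to $\mu_{l+1}$. For (ii), move the right items a further distance $d$. □

For $\gamma>0$ define

$$Y^+(m,\gamma)=s-\gamma(b+\dots+b^m)=s\,[1-\gamma(1-b^m)/\lambda],$$

and define $Y^-(l,\gamma)$ in the same way from $r$ and $a$.

**Lemma 2.3** *If $r>0$ then $a\ge q^{q/r}$, and if $s>0$ then $b\ge q^{q/s}$. If $l+m=n-1$, then*

$$Y^-(l,\gamma)+Y^+(m,\gamma)=q-\frac\gamma\lambda(q-ra^l-sb^m)\ \ge\ q-\gamma\,\frac{1-c_n}{c_n}.\tag{3}$$

**Proof:** The function $(1+\lambda/u)^u$ increases with $u$ and equals $q^{-q}$ at $u=q$. This gives the first statement. If $r,s>0$, the arithmetic-geometric mean inequality gives

$$ra^l+sb^m\ge q\,a^{lr/q}b^{ms/q}\ge q^n.\tag{4}$$

The outer inequality is immediate if $rs=0$. Finally, $(q-q^n)/\lambda=(1-c_n)/c_n$. □

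Two known tools will be needed in Section 4. A *fractional allocation* gives each agent $i$ a share $\varphi_i(z)\ge0$ of each item $z$, with $\sum_i\varphi_i(z)\le1$. For a valuation $g$, write $g(\varphi_i)=\sum_z\varphi_i(z)g(z)$.

**Proposition 2.4** [Budish, Che, Kojima and Milgrom [3]; cf. Shmoys and Tardos [12]] *Let $\varphi$ be a fractional allocation with countably many items and agents, in which each item is shared by finitely many agents. Let the valuations $g_i$ be non-negative and summable. Then there are random disjoint sets $B_i$ with $\mathrm P(z\in B_i)=\varphi_i(z)$ such that, almost surely,*

$$|g_i(B_i)-g_i(\varphi_i)|\le\sup\{g_i(z):\varphi_i(z)>0\}\quad\text{for all } i.$$

**Proof:** Suppose first that there are finitely many items. List each agent's shares by decreasing value and cut them into consecutive slots of size one, the last possibly incomplete. The Birkhoff–von Neumann theorem gives a random matching of items to slots with these marginals. The number of items an agent receives from any initial segment of his list is then within one of its mean. Summation by parts gives the bound.

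In general, apply this to the first $N$ items and take a weak subsequential limit. The space of allocations is compact, and each $g_i(B_i)$ is continuous on it. □

**Proposition 2.5** *There is an absolute constant $K_0$ such that every finite set $H$ carries a graph of maximum degree at most $K_0$ with the following property. If $|\delta_j|\le B$ for $j\in H$ and $\sum_j\delta_j\ge0$, then there is a flow of size at most $K_0B$ on each edge whose net outflow at each $j$ is at most $\delta_j$.*

**Proof:** Take an expander of bounded degree (see [10]): the number of edges leaving any $S\subset H$ is at least an absolute positive constant times $\min(|S|,|H\setminus S|)$. Reduce the positive $\delta_j$ until the sum is zero. Then $|\sum_{j\in S}\delta_j|\le B\min(|S|,|H\setminus S|)$, and the max-flow min-cut theorem applies. □

## 3 Atoms of arbitrary size

The first result improves (2) for all values of the parameters.

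**Theorem 3.1** *If $\mu$ has Lévy concentration $\lambda$ and atoms of mass at most $\alpha$, then the minimax risk is at most $(1+\alpha)(1-c_n)$. Equivalently,*

$$C_n^*(\vec\mu)\ge c_n-(1-c_n)\alpha.$$

**Remark 3.2** Since $c_n>1/n$, inequality (2) is not sharp for any $n\ge2$, $0<\lambda<1$ and $\alpha>0$.

**Example 3.3** For $n=3$, $\lambda=1/2$ and $\alpha=1/10$, the bound is $0.529$, whereas (2) gives $0.505$. For $n=2$ and $\mu$ uniform on $\{0,d\}$, with $\alpha=1/2$, Theorem 3.1 holds with equality.

The proof uses a moving-knife construction. Two neighboring persons can both count the mass under the knife, because their copies of it lie at different positions.

**Lemma 3.4** *Suppose $Y^+(m,\gamma)\ge0$, and $s>0$ if $m\ge1$. Then the vector $(\lambda+Y^+(m,\gamma),\gamma-\alpha,\dots,\gamma-\alpha)\in\mathbb R^{m+1}$ is attainable for the right array. The same holds on the left.*

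**Proof:** The case $m=0$ is trivial. Otherwise put $y_{-1}=0$ and $y_i=Y^+(m-i,\gamma)$, so that $0\le y_0<\dots<y_m=s$.

Order the classes with non-zero tail by increasing ratio $p(o,0)/\sum_{t\ge1}p(o,t)$. Tile $[0,s)$ by half-open intervals $J(o,t)$ of length $p(o,t)$, $t\ge1$, class after class, and by increasing $t$ within a class. Give person $i$

- the item $(o,i+t)$, $t\ge1$, if $J(o,t)$ meets $[y_{i-1},y_i)$;
- the item $(o,i)$, if no $J(o,t)$ meets $[0,y_{i-1})$.

If persons $i<j$ receive $(o,i+t)$ and $(o,j+t')$, then $t\le t'$. Hence no item is given twice. Person 0 receives at least $\lambda+y_0$.

Let $i\ge1$. Of the classes meeting $[0,y_{i-1})$, all but at most one lie entirely inside it. By the ordering, the numbers $p(o,0)$ of the classes meeting it therefore sum to at most $\lambda y_{i-1}/s+\alpha$. So person $i$ receives at least

$$\lambda(1-y_{i-1}/s)-\alpha+y_i-y_{i-1}=\gamma(1-b^{m-i+1})-\alpha+\gamma b^{m-i+1}=\gamma-\alpha.\qquad\square$$

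**Proof of Theorem 3.1** Put $\gamma=(1+\alpha)c_n$ and $c'=\gamma-\alpha$, and omit $\gamma$ from the notation $Y^\pm$. The claim is that $C_n^*(\vec\mu)\ge c'$, so assume $c'>\lambda$. The right side of (3) equals $c'-\lambda$, and its positivity means that $\gamma(1-q^{n-1})<\lambda$.

Let $l=\lfloor(n-1)r/q\rfloor$ and $m=\lfloor(n-1)s/q\rfloor$. By Lemma 2.3, $Y^-(l)\ge0$ and $Y^+(m)\ge0$. If $l+m=n-1$, the claim follows from Lemma 3.4, Lemma 2.2(i) and (3).

Otherwise $l+m=n-2$ and $r,s>0$. If $Y^-(l+1)$ or $Y^+(m+1)$ is non-negative, increase that index and argue as before. If both are negative, then (3) shows that $Y^-(l)$ and $Y^+(m)$ both exceed $c'-\lambda$. Lemmas 3.4 and 2.2(ii) then finish the proof. □

## 4 Small atoms

The following theorem is the main result of the paper.

**Theorem 4.1** *There is an absolute constant $\kappa>0$ such that, for all $n\ge2$ and $0<\lambda<1$, every $\mu$ with Lévy concentration $\lambda$ and atoms of mass at most $\kappa\tau_n(\lambda)$ satisfies*

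$$C_n^*(\vec\mu)\ge c_n(\lambda).$$

**Corollary 4.2** *If $\mu$ has Lévy concentration $\lambda$ and atoms of mass at most $\alpha$, then*

$$C_n^*(\vec\mu)\ge c_n(\lambda)-\frac{\alpha}{\kappa n\lambda}.$$

**Proof:** If $\alpha>\kappa\tau_n$, the right side is less than $\lambda$. Otherwise apply Theorem 4.1. □

For fixed $\lambda$ the coefficient of $\alpha$ thus tends to zero as $n\to\infty$, whereas in (2) it tends to one.

The theorem will be deduced from a statement about a single array of total mass one. In that statement and its proof, $\lambda$, $b$ and $c$ are free parameters.

**Proposition 4.3** *There is an absolute constant $\kappa_1>0$ with the following property. Let an array have tail $b\in(0,1)$ and head $\lambda=1-b$. Let $m\ge1$ and $c>\lambda$, and put*

$$\varepsilon=c-\lambda,\qquad W=cb^{m+1},\qquad Y=b-c(b+\dots+b^m).$$

*Assume that*

*(i) $Y\ge0$, and $Y\ge W/6$ if $m=1$;*

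*(ii) $c(1+b+\dots+b^{m-1})\ge1/3$ and $\varepsilon\le10W$;*

*(iii) $\alpha\le\kappa_1m\lambda W$.*

*Then $(\lambda+\min(Y,\varepsilon),c,\dots,c)\in\mathbb R^{m+1}$ is attainable.*

**Proof of Theorem 4.1** Let $\kappa=\min(\kappa_1/20,1/60)$ and $\alpha=\kappa\tau_n$. Choose non-negative integers $l\le nr/q$ and $m\le ns/q$ with $l+m=n-1$. Write $Y^-=Y^-(l,c_n)$ and $Y^+=Y^+(m,c_n)$. By Lemma 2.3, both are non-negative and $Y^-+Y^+\ge\varepsilon_n$.

Consider the right array; the left is treated in the same way. If $m=0$, person 0 simply takes $\lambda+Y^+$. Let $m\ge1$ and $t=ns/q$. Then $m\le t\le m+1$, so $m/s\ge n/(2q)$. Bernoulli's inequality gives

$$1-b^m\ge\frac{m\lambda}{s+m\lambda}\ge\frac{n\lambda}{2+n\lambda}\ge\frac{1-q^n}3.\tag{5}$$

With $u=\lambda(n-m)$ one has $q/b\le1+u/m$, and hence

$$\frac{q^{n+1}}{b^{m+2}}\le(1+u/m)^{m+2}e^{1-u}\le\frac{(1+2/m)^{m+2}}e\le\frac{27}e<10.$$

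Since $b\le q$ and $1-b=\lambda b/s$, it follows that

$$\varepsilon_n\le10c_nb^{m+1},\qquad m(1-b)c_nb^{m+1}\ge\tau_n/20.\tag{6}$$

Divide all masses by $\lambda+s$ and take $c=c_n/(\lambda+s)$. Then (5) and (6) give hypotheses (ii) and (iii) of Proposition 4.3. Thus $(\lambda+\min(Y^+,\varepsilon_n),c_n,\dots,c_n)$ is attainable for the right array, except possibly when $m=1$ and $Y^+<c_nb^2/6$. If neither side is exceptional in this way, Lemma 2.2(i) completes the proof.

Suppose the right side is exceptional, and put $z=n\lambda/q$. Then $1\le t\le2$, $b=(1+z/t)^{-1}$ and $q^{-n}\ge(1+z/2)^2$, so

$$\frac16>\frac{Y^+}{c_nb^2}=\frac{1-q^n/b}{1-b}\ge\frac{t-1+z/4}{1+z/2}.$$

This forces $z<1$ and $t<3/2$. Therefore

$$\log\frac{b^{t/n}}q=\int_0^z\frac{u(n-t)\,du}{n(n+u)(t+u)}\ge\frac{z^2}{30n}.$$

The first inequality in (4) now gives $ra^l+sb\ge q^{n-1}b^{t/n}\ge q^n(1+z^2/(30n))$. By the identity in (3),

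$$Y^-+Y^+\ge\varepsilon_n+\tau_n/30\ge\varepsilon_n+2\alpha.$$

On an exceptional side, $(\lambda+Y^\pm-\alpha,c_n)$ is attainable. If $Y^\pm\ge\alpha$, use Lemma 3.4 with $\gamma=c_n+\alpha$. Otherwise give person 1 all positions $x\ge1$, which are worth at least $c_n$ because $Y^\pm\ge0$.

So on each side person 0 gets $\lambda$ plus a non-negative amount that is at least $\min(Y^\pm-\alpha,\varepsilon_n)$. These two amounts sum to at least $\varepsilon_n$, and Lemma 2.2(i) applies again. □

It remains to prove Proposition 4.3, whose hypotheses are assumed for the rest of this section. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to absolute positive constants. Put $\sigma=1-b^m$, and let $L$ be the least positive integer with $b^L\le1/2$. Thus $b^{L-1}>1/2$.

Measure the distance of the array from a geometric one by

$$e(o,t)=p(o,t)-p(o,0)b^t,\qquad D=\sum_{o,t}e(o,t)^+=\sum_{o,t}e(o,t)^-.$$

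The two sums agree because both arrays have mass one. Set $e(o,t)=0$ for $t<0$.

**Remark 4.4** The idea is to compare two quantities that are both proportional to $D$. A departure from the geometric shape lets the persons gain by trading fractional shares. On the other hand, a nearly geometric tail has items of all small sizes, and with these the rounding errors can be corrected at a cost proportional to $D$. Under hypothesis (iii), the gain exceeds the cost.

Let $U_j$ be the allocation that gives each item $(o,x)$ to person $\min(x,j)$. These allocations come from the atomless argument of Hill and Tong [9]. Put

$$\pi_0=Y/b,\quad v_0=\lambda+Y,\qquad\text{and}\qquad\pi_j=cb^{m-j},\quad v_j=c\quad(1\le j\le m).$$

Then $\sum_j\pi_j=1$ and $v_j=\pi_j+\lambda\sum_{l>j}\pi_l$. So the mixture $\sum_j\pi_jU_j$ has value vector $v$. For $1\le h\le m$, telescoping and $c>\lambda$ give

$$\sum_{i<h}b^i(v_i-\lambda)=b^h\sum_{i<h}\pi_i\le W/\lambda.\tag{7}$$

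The next lemma quantifies the gain from trade.

**Lemma 4.5** *Let $1\le h\le m/2$, or let $h=0$ and $m=1$. There is a non-negative combination $\varphi$ of allocations, each giving every position $x<h$ to person $x$ and the other items to persons $h,\dots,m$, such that for $h\le j\le m$:*

*(a) $\varphi_j(z)\ge cb^{m-j}/12$ for every item $z$ at a position $x\ge j$;*

*(b) $f_j(\varphi_j)-v_j\gtrsim\sigma DWb^{-\min(j+1,m)}$;*

*(c) the coefficients of the combination sum to $\sum_{l\ge h}\pi_l-\Gamma$, where $\Gamma\gtrsim m\sigma DWb^{-h-1}$.*

**Proof:** All vectors in this proof are indexed by $h,\dots,m$. Let $u_j$ be the value vector of $U_j$. For a vector $g$, put $S_l(g)=\sum_{j\ge l}b^{j-l}g_j$. Then $S_l(u_j)$ is $1$ for $l\le j$ and $0$ for $l>j$. Hence every $g$ has the expansion

$$g=\sum_ly_l(g)u_l,\qquad y_l(g)=g_l-\lambda S_{l+1}(g),\qquad\sum_ly_l(g)=S_h(g).$$

For $h\le i<j\le m$, form $G_{ij}$ from $U_j$ by transferring to person $i$ every item at a position $x>i$ whose transfer increases $S_i$. Transferring $(o,i+t)$ changes $S_i$ by

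$$e(o,t)-b^{j-i}e(o,t-j+i).$$

Since $(u-u')^+\ge u^+-(u')^+$, the total increase is at least $4\delta_{ij}$, where $\delta_{ij}=(1-b^{|j-i|})D/4$.

Let $g^{ij}$ be the value vector of $G_{ij}$ with $\delta_{ij}$ subtracted from coordinates $i$ and $j$. Then $S_i(g^{ij})\ge1+2\delta_{ij}$. The coordinates before $i$ equal $\lambda$, so

$$S_l(g^{ij})\ge1+2\delta_{ij}b^{i-l}\qquad(l\le i).\tag{8}$$

For $l\ge i$ one has $S_{l+1}(g^{ij})\ge-1$. Consequently $y_l(g^{ij})$ is at most $2$ for $l\in\{i,j\}$, at most $2\lambda$ for $i<l<j$, and at most $0$ otherwise.

Put $\bar\pi_j=cb^{m-j}/6$ and $\gamma_{ij}=\bar\pi_i\bar\pi_j/3$. Then $\bar\pi_j\le\pi_j$, where hypothesis (i) is used if $j=0$. Also $\sum_j\bar\pi_j\le1/3$ and $\lambda\sum_{i<l}\bar\pi_i\le\bar\pi_l$. Therefore

$$\pi'_l:=\pi_l-\sum_{i<j}\gamma_{ij}y_l(g^{ij})\ge\pi_l-\tfrac49\bar\pi_l\ge\tfrac12\bar\pi_l.$$

Define $\varphi=\sum_l\pi'_lU_l+\sum_{i<j}\gamma_{ij}G_{ij}$. It satisfies (a). By the expansion above and (8),

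$$f_i(\varphi_i)=v_i+\sum_{j\ne i}\gamma_{ij}\delta_{ij},\qquad\Gamma\ge2\sum_{i<j}\gamma_{ij}\delta_{ij}b^{i-h}.\tag{9}$$

To estimate these sums, let $\ell=\min(L,\lceil(m-h)/2\rceil)\ge\min(L,m/4)$. Since $1+\dots+b^{m-1}\le\min(m,2L)$, hypothesis (ii) gives $c\ell\gtrsim1$. By concavity,

$$\sum_{t=1}^\ell(1-b^t)\ge\ell(1-b^\ell)/2\gtrsim\ell\sigma.$$

If $i\le m-\ell$, use the indices $m-\ell<j\le m$, for which $\bar\pi_j\ge c/12$. This gives

$$\sum_{j>i}\gamma_{ij}\delta_{ij}\gtrsim\bar\pi_i\sigma D.$$

If $i>m-\ell$, then $\bar\pi_i\ge c/12$. The indices $i-\ell\le j<i$ are at least $h$ and have $\bar\pi_j\ge\bar\pi_{m-1}/4$. This gives

$$\sum_{j<i}\gamma_{ij}\delta_{ij}\gtrsim\bar\pi_{m-1}\sigma D.$$

These two bounds prove (b). For (c), insert the first into (9). It applies to at least $m/4$ indices $i$, and $\bar\pi_ib^{i-h}=Wb^{-h-1}/6$. □

**Proof of Proposition 4.3** Three constants are chosen in order: a small $\theta>0$, a large $C\ge12$, and a small $\kappa_1>0$. The only requirements on $\theta$ are the two stated after (12), and they do not involve $C$ or $\kappa_1$. Implied constants below may depend on $\theta$, but not on $C$ or $\kappa_1$.

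Let $k\ge0$ be the least integer such that

$$\omega:=\alpha b^k\le\theta\sigma W/C.$$

Suppose $k\ge1$. Then $\theta\sigma W/C<\alpha b^{k-1}\le\kappa_1m\lambda Wb^{k-1}$, while $\sigma\ge\min(m\lambda,1)/2$. For small $\kappa_1$ this forces

$$\sigma\ge\tfrac12,\qquad m\lambda b^{k-1}>M:=\frac\theta{2C\kappa_1},\qquad W\lesssim\frac{C\omega}b\qquad(k\ge1).\tag{10}$$

Here $M$ is as large as desired. Since $b\le\exp(-\lambda)$, one gets $k-1\le m\log(m\lambda)/(m\lambda)$. As $m\ge m\lambda>M$, it may be assumed that $k\le m/8$.

*Case 1: $k\ge1$ and $D>b^k/2$.* In this case the gain from trade pays for the rounding errors outright.

Let $k'$ be the largest positive integer with $b^{k'}\ge2D$, or $0$ if there is none. Then $k'<k$ and $b^{k'+1}<2D$. Apply Lemma 4.5 with $h=\lfloor m/2\rfloor\ge2k$. Add to $\varphi$ the combination

$$\frac\Gamma2\sum_{j\ge h}\pi_jU_j+\sum_{j=k'}^{h-1}\zeta_jU_j,\qquad\zeta_j=\tfrac12\lambda\Gamma b^{h-1-j},$$

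whose coefficients sum to at most $\Gamma$. Then add a multiple of $U_m$ to make the total one.

Each person $j\ge h$ now has at least $c+\lambda\Gamma/2$. This is at least $c+\alpha$, since $\lambda\Gamma\gtrsim m\lambda WDb^{-h-1}\ge\alpha/(2\kappa_1)$.

Each person $j$ with $k'\le j<h$ has

$$\zeta_j+\lambda\Big(1-\sum_{l=k'}^j\zeta_l\Big)=\lambda+b\zeta_{k'}.$$

By (iii) and (10),

$$b\zeta_{k'}\gtrsim m\lambda WDb^{-k'-1}\ge\tfrac12\max\{\alpha/\kappa_1,\ MWb^{-k'}\}.$$

Put $\psi=2\alpha+2\varepsilon b^{-k'}$. Since $\varepsilon\le10W$, it follows for small $\kappa_1$ that $b\zeta_{k'}\ge\varepsilon+\alpha+\psi$.

Each person $i<k'$ owns all of position $i$; set these items aside. Let him take from person $i+k'$ the share $\psi$ of every item at a position $x\ge i+k'$. This is possible because $\psi\le\zeta_{i+k'}$, and it leaves that person at least $c+\alpha$.

Let person $i$ value these items by $\min(f_i,\alpha b^{k'})$. Their total value is at least $b^{k'}-D\ge b^{k'}/2$, so his share is worth at least $\varepsilon+\alpha b^{k'}$. Now apply Proposition 2.4, with the valuations $f_j$ for $j\ge k'$. Every person ends with at least $c$.

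*Case 2: $k=0$ or $D\le b^k/2$.* It will be shown that $v$ is attainable.

If $m=1$, then $k=0$; put $h=0$. Otherwise put $h=\max(k,1)$. Call persons $i<h$ *early* and the others *regular*. Give each early person $i$ all of position $i$, and set these items aside. On the positions $x\ge h$, start from the fractional allocation $\varphi$ of Lemma 4.5.

*Step 1: a network for transfers.* Put the graph of Proposition 2.5 on the first $L$ regular persons, or on all of them if there are fewer. Add the edges $\{j,j+L\}$ between regular persons.

Suppose numbers $\delta_j$, $h\le j\le m$, satisfy

$$\sum_j\delta_j\ge0,\qquad|\delta_j|\le B\,b^{(j-h-2)^+/2}.\tag{11}$$

Then there is a flow of size $\lesssim B$ on each edge, with net outflow at most $\delta_j$ at each $j$. Indeed, the sum of $|\delta_j|$ over a residue class modulo $L$ is $\lesssim B$. Move these amounts along the added edges to the first $L$ regular persons, and apply Proposition 2.5.

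Replace each edge by two opposite arcs. For each early $i$, add an arc to $i$ from the regular person $j(i)=k+1+\lfloor i/2\rfloor$. Every person lies on a bounded number of arcs.

For an arc from $j$ to $i$, put $g=\max(i,j)\ge k+1$ and $\psi_{ji}=C\omega b^{-g}$. Let $\Psi_j$ be the sum of these numbers over all arcs entering or leaving $j$. If $j$ is regular, each such arc has $g\le\min(j+L,m)$. Hence, with an absolute implied constant,

$$\Psi_j\lesssim\theta\sigma Wb^{-\min(j+1,m)}.\tag{12}$$

Using Lemma 4.5(b), fix $\theta$ so small that every regular $j$ satisfies

$$\Psi_j\le cb^{m-j}/12\qquad\text{and}\qquad f_j(\varphi_j)\ge v_j+64D\Psi_j.\tag{13}$$

*Step 2: the early persons.* This step is empty if $h=0$, in which case put $Q_j=0$. For early $i$, define

$$N_i=b^i(v_i-\lambda+32D\Psi_i),\qquad Q=\sum_{i<h}\min(N_i,\omega).$$

The choice of $j(i)$ gives $b^i\Psi_i\le C\alpha b^{i/2-1}$.

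Let person $i$ value the items at positions $x\ge h$ by $\tilde f_i=\min(b^if_i,\omega)$. Their total value is $b$ if $k=0$, and at least $b^k-D$ if $k\ge1$. In both cases it is at least $b^h/(1+\eta)$, where $\eta=0$ if $k=0$ and $\eta=2Db^{-k}\le1$ otherwise. Give person $i$ a constant share of these items, with $\tilde f_i$-value exactly $(N_i-\omega)^+$.

On the same items, give the regular persons in addition the multiple of $\sum_{j\ge h}\pi_jU_j$ whose coefficients sum to $Qb^{-h}$. This raises the value of person $j$ by $b^{-j}Q_j$, where

$$Q_j=\frac{Qb^{j-h}}{1+b+\dots+b^{m-h}},\qquad\sum_jQ_j=Q.$$

These additions use a share of at most $(1+\eta)b^{-h}\sum_iN_i$ of each item. The free share is $\sum_{i<h}\pi_i+\Gamma$. By (7), there is room if

$$\eta W/\lambda+64D\sum_{i<h}b^i\Psi_i\le b^h\Gamma.$$

By (10) and $\sum_{i<m}b^{i/2}\le2\sigma/\lambda$, the left side is

$$\lesssim\frac{C\sigma\alpha D}{b\lambda}\le C\kappa_1\frac{m\sigma DW}b.$$

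So Lemma 4.5(c) gives the required inequality for small $\kappa_1$.

One further estimate is needed. If $i\ge2$ is early, then $h=k\ge1$. Hypothesis (ii), (10) and $D\le b^k/2$ give $N_i\lesssim C\omega b^{i/2-1}$. Bounding a minimum by a geometric mean yields

$$\min(N_i,2\omega)\lesssim\sqrt C\,\omega\,b^{(i-2)^+/4},\qquad Q_j\lesssim\sqrt C\,\omega\,b^{j-h}.\tag{14}$$

The first bound is trivial for $i<2$. For the second, $Q\le\omega$ if $k=0$. If $k\ge1$, the first bound gives $Q\lesssim\sqrt C\omega/\lambda$, while $1+\dots+b^{m-h}\gtrsim1/\lambda$.

*Step 3: a pool of items for each arc.* Give each item the *weight* $w(o,x)=p(o,0)b^x$. Fix an arc from $j$ to $i$, with $g=\max(i,j)$. For items at positions $x\ge g$, define

$$\Delta(z)=|f_i(z)-b^{-i}w(z)|+|f_j(z)-b^{-j}w(z)|.$$

These numbers sum to at most $4D$.

For $\nu\ge0$, let $\Lambda_\nu$ be the finite set of items at positions $g+\nu L\le x<g+(\nu+1)L$. Its weight lies between $b^{g+\nu L}/2$ and $b^{g+\nu L}$. Each of its items has weight at most $\alpha b^{g+\nu L}\le\omega b^{\nu L+1}$.

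Call $z\in\Lambda_\nu$ *good* if $\Delta(z)\le2w(z)\Delta(\Lambda_\nu)/w(\Lambda_\nu)$. The good items carry at least half the weight of $\Lambda_\nu$. For each $\nu$, introduce an auxiliary agent with valuation $w$, who takes from person $j$ the share $\psi_{ji}$ of every good item in $\Lambda_\nu$. By Lemma 4.5(a) and (13), this can be done for all arcs at once.

Apply Proposition 2.4 to the regular persons (with $f_j$), the early persons (with $\tilde f_i$) and the auxiliary agents. Let $B_0,\dots,B_m$ be the sets received by the persons. For the arc under consideration, let $P_\nu$ be the sets received by its auxiliary agents, and let $P_{ji}=\bigcup_\nu P_\nu$ be its *pool*. Almost surely,

$$(C/4-1)\,\omega b^{\nu L}\le w(P_\nu)\le2C\omega b^{\nu L}.$$

The upper bound and the definition of good items give

$$\Delta(P_{ji})\le8\psi_{ji}\sum_\nu\Delta(\Lambda_\nu)\le32D\psi_{ji}.\tag{15}$$

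The lower bound, with $C\ge12$ and $b^L>b/2$, shows that $w(P_{\nu+1})$ is at least the weight of any single item of $P_\nu$. It follows that

$$\text{every number in }[0,(C/4-1)\omega]\text{ is the weight of a subset of }P_{ji}.\tag{16}$$

This is Kakeya's greedy argument [11]. Run through $P_0,P_1,\dots$ and take each item that still fits. By induction, the amount missing just before $P_\nu$ is at most $w(P_\nu)$, which tends to zero.

*Step 4: correcting the rounding errors.* For early $i$ and regular $j$, put

$$Z_i=\tilde f_i(B_i),\qquad Z_j=b^jf_j(B_j)+\sum_{i'}w(P_{ji'}),$$

where the sum is over the arcs leaving $j$. Proposition 2.4 and (15) give

$$|Z_j-\mathrm EZ_j|\lesssim\alpha b^j\le\omega b^{j-h},\qquad\mathrm EZ_j\ge b^j\big(f_j(\varphi_j)-32D\Psi_j\big)+Q_j.\tag{17}$$

For early $i$, one has $\mathrm EZ_i=(N_i-\omega)^+$. The shortfall $R_i=N_i-Z_i$ therefore satisfies

$$0\le R_i\le\min(N_i,2\omega),\qquad R_i=\min(N_i,\omega)-(Z_i-\mathrm EZ_i).$$

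Fix an outcome for which all the almost sure bounds hold and $\sum_{i=0}^m(Z_i-\mathrm EZ_i)\ge0$. For regular $j$, define

$$\delta_j=Z_j-\mathrm EZ_j+Q_j-\sum_{i:\,j(i)=j}R_i.$$

Then $\sum_j\delta_j=\sum_{i=0}^m(Z_i-\mathrm EZ_i)\ge0$. By (14) and (17), condition (11) holds with $B\lesssim\sqrt C\omega$. For large $C$, the flow from Step 1 is therefore at most $(C/4-1)\omega$ on every arc.

Add the flow $R_i\le2\omega$ on the arc to each early person $i$. By (16), each pool has a subset whose weight is exactly the flow on its arc. Give that subset to the person at the end of the arc, and the rest of the pool to the person at its start.

By (15), an early person $i$ now has value at least

$$\lambda+b^{-i}(Z_i+R_i)-32D\Psi_i=v_i.$$

By (15), (17) and (13), a regular person $j$ has value at least

$$b^{-j}\Big(Z_j-\delta_j-\sum_{i:\,j(i)=j}R_i\Big)-32D\Psi_j=b^{-j}(\mathrm EZ_j-Q_j)-32D\Psi_j\ge v_j.$$

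Thus $v$ is attainable. □

## 5 Sharpness of the threshold

The next theorem shows that only the constant in Theorem 4.1 can be improved.

**Theorem 5.1** *Let $K=2^{15}$. For all $n\ge2$, $0<\lambda<1$ and $d>0$, there is a finitely supported $\mu$ with Lévy concentration $\lambda$ and atoms of mass at most $K\tau_n(\lambda)$ such that $C_n^*(\vec\mu)<c_n(\lambda)$. If $1/n\le\lambda\le1/2$, then $\mu$ can be chosen with $C_n^*(\vec\mu)=\lambda$.*

**Corollary 5.2** *Let $1/n\le\lambda\le1/2$. Let $V_n(\lambda,\alpha)$ be the infimum of $C_n^*(\vec\mu)$ over all $\mu$ with Lévy concentration $\lambda$ and atoms of mass at most $\alpha$. Then*

$$V_n(\lambda,\alpha)=\begin{cases}c_n(\lambda)&\text{if }\alpha\le\kappa\tau_n(\lambda),\\ \lambda&\text{if }\alpha\ge K\tau_n(\lambda).\end{cases}$$

*In this range of $\lambda$, the coefficient of $\alpha$ in Corollary 4.2 cannot be reduced below $1/(Kn\lambda)$.*

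**Proof:** Combine Theorems 4.1 and 5.1 with the sharpness of (1). The last statement follows from $c_n-\lambda=\tau_n/(n\lambda)$. □

**Proof of Theorem 5.1** Take $d=1$. Given an integer $N\ge1$ and probabilities $\lambda=p_0\ge p_1\ge\dots\ge p_T$ with sum one, let $\mu$ put mass $p_t/N$ at each point $t+o/(2N)$, for $o=1,\dots,N$.

An open unit interval contains at most one point of each class $o$, and $(0,1)$ has mass $\lambda$. So the Lévy concentration is $\lambda$, and the largest atom is $\alpha=\lambda/N$. A decision rule divides the items $(o,x)$, $0\le x\le n-1+T$, among persons $0,\dots,n-1$. There are finitely many such divisions.

*Case 1: $K\tau_n\ge\lambda$.* Take $N=1$, $j=\lceil1/(n\lambda)\rceil$, $T=jn-1$ and $p_1=\dots=p_T=q/T\le\lambda$. There are fewer than $(j+1)n$ items, so some person receives at most $j$ of them. Hence

$$C_n^*(\vec\mu)\le\lambda+\frac{(j-1)q}{jn-1}.$$

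If $\lambda\ge1/n$, the right side is $\lambda$.

Otherwise $j\ge2$ and $n\lambda<1/(j-1)$. The inequality $(1-1/n)^{-(n-1)}\le3-2/n$ holds by direct calculation for $n\le7$, and by $e<11/4$ for $n\ge8$. Convexity, first in $i$ and then in $\lambda$, now gives

$$\frac q{\varepsilon_n}-n=\sum_{i=0}^{n-1}(q^{-i}-1)\le\frac n2\big(q^{-(n-1)}-1\big)\le n\lambda(n-1)<\frac{n-1}{j-1}.$$

This is equivalent to $(j-1)q/(jn-1)<\varepsilon_n$, as required.

For the remaining two cases, assume $K\tau_n<\lambda$. Then $q^n$ and $n\lambda q^n$ are at most $n\varepsilon_n<1/K$. If $\lambda\le1/2$, then $q^n\ge4^{-n\lambda}$, so $n\lambda\ge2$. If $\lambda>1/2$, then $n\lambda>1$.

Let $T$ be the least integer with $n\lambda q^T\le1/4$, so that $1\le T\le n$. Take $p_t=\lambda\beta^t$, where $\beta>q$ is determined by $\sum_tp_t=1$.

The number $\beta_1=q/(1-2\lambda q^T)$ is less than one, and $\beta_1^T\le2q^T$. Thus $\beta_1(1-\lambda\beta_1^T)\ge q$, which says that $\lambda\sum_{t\le T}\beta_1^t\ge1$. Hence $\beta\le\beta_1$, and

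$$q\beta^{n-1}\le q^n(1+4n\lambda q^T)\le2q^n.\tag{18}$$

Give the item $(o,x)$ the weight $\alpha\beta^x$. This is at least $\beta^i$ times its value to person $i$. For $1\le j\le n-1$, the items at positions $x\ge j$ have total weight

$$\lambda\sum_{i=j}^{n-1}\beta^i+q\beta^{n-1}.\tag{19}$$

*Case 2: $\lambda\le1/2$.* Take $N=\lfloor\lambda/(128\tau_n)\rfloor$, so that $128\tau_n\le\alpha\le256\tau_n$. Let $j=\lfloor1/\lambda\rfloor\le n-1$.

Suppose every person receives more than $\lambda$. Then each holds at least $N+1$ items of positive value to him. So persons $0,\dots,j-1$ together hold at least $j$ items at positions between $j$ and $j-1+T$. These items have total weight at least

$$j\alpha q^{j-1}q^T\ge\frac1{2\lambda}\cdot\alpha\cdot\frac14\cdot\frac1{8n\lambda}\ge2q^n.$$

By (18) and (19), the weight left at positions $x\ge j$ is at most $\lambda\sum_{i=j}^{n-1}\beta^i$. So persons $j,\dots,n-1$ cannot all receive more than $\lambda$, a contradiction. Hence $C_n^*(\vec\mu)=\lambda$.

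*Case 3: $\lambda>1/2$.* Put $\zeta=\varepsilon_n/(\lambda\beta^T)$. Since $q^T>q/(4n\lambda)$ and $q<1/2$,

$$0<\zeta\le4nq^{n-1}\le6q^{n/4}\le1/2.$$

Let $N_0=\lfloor\lambda/(80\tau_n)\rfloor$. There is an integer $N\in[N_0,4N_0]$ for which the fractional part of $N\zeta$ lies in $(0,1/2]$. Indeed, if $N_0\zeta\le1/2$, take $N=N_0$. Otherwise $N\zeta$ crosses a range of length greater than $3/2$ in steps of at most $1/2$. With this $N$, one has $20\tau_n\le\alpha\le160\tau_n$.

Suppose every person receives at least $c_n$. Let $y$ be the value to person 0 of his items at positions $x\ge1$. By (19) with $j=1$, the identity $\varepsilon_n\sum_{i<n}q^i=q^n$, (18) and $q^n\le2\varepsilon_n$,

$$0\le y-\varepsilon_n\le q\beta^{n-1}-q^n\le4n\lambda q^{T+n}\le\min(2\varepsilon_n,\ 8\tau_nq^T).$$

An item at a position $1\le x<T$ is worth more than $\alpha/(4n\lambda)\ge5\varepsilon_n$ to person 0, so he holds none. Thus $y/(\alpha\beta^T)$ is an integer. But $\varepsilon_n/(\alpha\beta^T)=N\zeta$, so this integer lies in $[N\zeta,N\zeta+2/5]$. That contradicts the choice of $N$. □

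## 6 Multiple observations

Let $C^*_{n,k}(\vec\mu)$ be the analogue of $C_n^*(\vec\mu)$ for $k$ i.i.d. observations, defined by partitions of $\mathbb R^k$ and the product measures $\mu_i^k$. Let

$$\rho=\max\{\mu((-\infty,\operatorname{ess\,inf}\mu+d)),\ \mu((\operatorname{ess\,sup}\mu-d,\infty))\}$$

be the tail concentration, and put $\lambda_k=1-(1-\rho)^k$. For atomless $\mu$, the sharp lower bound in terms of $\rho$ is $c_n(\lambda_k)$ ([1], Theorem 5.1). Corollary 5.5 of [1] subtracts $(n-1)\alpha^k/n$ when there are atoms. Both improvements above apply to this penalty.

**Theorem 6.1** *Let $\mu$ have tail concentration $\rho\in(0,1)$ and atoms of mass at most $\alpha$. Then*

$$1-C^*_{n,k}(\vec\mu)\le(1+\alpha^k)\big(1-c_n(\lambda_k)\big).$$

*If $\alpha^k\le\kappa\tau_n(\lambda_k)$, then $C^*_{n,k}(\vec\mu)\ge c_n(\lambda_k)$.*

**Proof:** After a translation, and a reflection if necessary, $\mu$ is carried by $[0,\infty)$ and $\mu([0,d))=\rho$. Let $I=\{x\in\mathbb R^k:0\le\min_ix_i<d\}$. Its translates by integer multiples of $(d,\dots,d)$ partition $\mathbb R^k$. Moreover $\mu^k(I)=\lambda_k$, and the atoms of $\mu^k$ have mass at most $\alpha^k$.

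Form the two arrays from this set $I$ as in Section 2. The proofs of Theorems 3.1 and 4.1 use only these arrays and Lemma 2.2, so they apply unchanged. □

**Remark 6.2** Since $\tau_n(\lambda_k)\ge n\rho^2(1-\rho)^{kn}$, the condition $\alpha<(1-\rho)^n$ ensures that the atomless bound holds without penalty for all sufficiently large $k$.
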